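# Ergodic feedback control for stochastic Volterra equations with long memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-horizon control of a strictly dissipative stochastic Volterra equation with a singular completely monotone kernel $a$ such that $a(t)=O(t^{-\alpha})$ at infinity, $1/2<\alpha<1$. This covers all fractional kernels of order in $(1/2,1)$. The data are autonomous, the nonlinearity and the running cost have bounded Lipschitz derivatives in the state, and a bounded, state-independent control term acts through the noise. We assume neither convexity nor nondegeneracy of the noise. The problem contains a constant source $\theta$ and a linear term $\langle h,u\rangle$ in the cost.

For a state in $\mathbb R^d$ we prove the following, outside a set of pairs $(\theta,h)$ of Hausdorff dimension at most $2d-2+1/\alpha<2d$. The ergodic Hamilton–Jacobi–Bellman (HJB) equation has a unique Lipschitz solution up to constants. Finite-horizon relative values and feedback gains converge, whatever the Lipschitz terminal cost. The optimal cost without terminal term is $\Lambda T-\langle\nabla_\theta\Lambda,\nabla_h\Lambda\rangle\int_0^Ta+O(1)$, where $\Lambda$ is the optimal average cost. In a Hilbert space the same holds for a dense set of pairs. For each of these fractional kernels, an example shows that uniqueness can fail on a segment of parameters.

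## 1. Introduction

We consider, over a long time interval, the following controlled Volterra equation in a separable Hilbert space $H$:
$$
\begin{cases}
\dfrac{d}{dt}\displaystyle\int_{-\infty}^t a(t-\sigma)u(\sigma)\,d\sigma=Au(t)+f(u(t))+\theta+g\,[\,r(\gamma(t))+\dot W(t)\,],& t>0,\\
u(t)=u_0(t),& t\le0 .
\end{cases}\tag{1.1}
$$
Here $W$ is a cylindrical Wiener process, $\gamma$ is the control, $r$ is bounded and $\theta\in H$. The drift $A+f$ is strictly dissipative. The kernel is completely monotone, and the model case is $a(t)=t^{-\alpha}/\Gamma(1-\alpha)$ with $1/2<\alpha<1$. The cost to be minimized is
$$
\mathbb J_T=\mathbb E\int_0^T\big[l(u(t),\gamma(t))+\langle h,u(t)\rangle\big]\,dt+\mathbb E\,\phi(\mathbf x(T)).\tag{1.2}
$$
The Markovian state $\mathbf x(t)\in\mathcal X=L^1(0,\infty;H)$ is the force that the history up to time $t$ exerts on the future.

Confortola and Mastrogiacomo [5] solved the HJB equation for problems of this kind on a fixed horizon and derived an optimal feedback law from it. We ask whether this synthesis stabilizes as $T\to\infty$. If it does, the limit is described by the ergodic equation
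$$
\mathcal Lv+\psi(u,\nabla^Gv)=\Lambda ,\tag{1.3}
$$
where $\mathcal L$ is the generator of the uncontrolled state, $\psi$ is the Hamiltonian and $\nabla^G$ is the derivative in the directions of the noise. The obstacle is that $a$ need not be integrable. A change of the trajectory on an interval of length $t$ can then alter the later cost by an amount of order $\int_0^ta$, which is unbounded.

Our main result (Theorem 7.3) holds under Hypotheses 2.1–2.3 and says that this obstacle is effective only for exceptional parameters. Let $H=\mathbb R^d$. For $(\theta,h)$ outside a set of Hausdorff dimension at most $2d-2+1/\alpha$, equation (1.3) has exactly one Lipschitz solution up to constants. This solution is the limit of the finite-horizon relative value functions, for every Lipschitz $\phi$. The feedback gains also converge (Theorem 8.1). For $\phi=0$ the memory leaves an explicit second term in the optimal cost:
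$$
\inf\mathbb J_T=\Lambda T-\langle\nabla_\theta\Lambda,\nabla_h\Lambda\rangle\int_0^Ta(t)\,dt+O(1).\tag{1.4}
$$
For a fractional kernel this term is a multiple of $T^{1-\alpha}$. In infinite dimensions we obtain these conclusions for a dense set of parameters. The exceptional set cannot be removed (Proposition 9.1).

The proof starts from the local semiconcavity of $\Lambda(\theta,h)$. At a point where $\Lambda$ also has a sufficiently smooth lower support, a control cannot move the mean of $u$ without paying for it. So the fluctuations of $\int u\,dt$ along a nearly optimal trajectory are bounded by a power, less than one, of the influence of the past. That influence is in turn bounded linearly by the fluctuations. The two estimates close when $\alpha>1/2$, and nearly optimal trajectories then behave as if the memory were integrable.

Finite-horizon control with completely monotone kernels is also treated in [1, 2], the discounted problem in [15], and exponential ergodicity of uncontrolled lifts in [10]. Ergodic HJB equations in Hilbert spaces, and the large-time behaviour of value functions, were studied by backward equations in [6, 8, 11]. Those works rely on exponential stability or exponential mixing of the state, and do not cover fractional kernels. We borrow from [6] the use of recurrence to identify two solutions.

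The closest analogues are in statistical mechanics. For ferromagnets, differentiability of the pressure in the field implies uniqueness of the Gibbs state [13]. For the subcritical Dyson chain, a continuous eigenfunction of the transfer operator exists in the range corresponding to $\alpha>1/2$ [12]. Both results use the ferromagnetic structure, whereas a general control problem has neither correlation inequalities nor a linear transfer operator. To our knowledge, no uniqueness theorem for (1.3) with a fractional kernel and general nonconvex costs has appeared. We do not treat tails with $\alpha\le1/2$, or a function $r$ that depends on $u$.

Section 2 lists the assumptions and Section 3 constructs the state. Section 4 concerns the backward equation, and Section 5 the function $\Lambda$. The main estimates are in Section 6. We solve the ergodic HJB equation in Section 7 and construct the feedback in Section 8. Section 9 contains the example.

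## 2. Notations and main assumptions

The spaces $H$ and $\Xi$ are real separable Hilbert spaces. We write $\|\cdot\|$ for the norm of $\mathcal X$, $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $*$ for convolution on $[0,\infty)$, and a hat for the Laplace transform. The set of $K$-Lipschitz real functions is $\mathrm{Lip}_K$. Constants $C$ may depend on $K$, but not otherwise on the terminal cost, nor on the horizon or the control.

**Hypothesis 2.1.**
1. The kernel $a$ is completely monotone and locally integrable. There are $c>0$ and $\varrho>1/2$ such that $p\hat a(p)\ge cp^{\varrho}$ for $p\ge1$.
2. There is $\alpha\in(1/2,1)$ such that $a(t)\le Ct^{-\alpha}$ for $t\ge1$.

The first item is equivalent to the singularity condition of [5].

**Hypothesis 2.2.**
1. $A$ generates a strongly continuous semigroup with $|e^{tA}|\le e^{-\lambda t}$.
2. The map $f:H\to H$ is of class $C^1$, $\nabla f$ is Lipschitz, and $|\nabla f|\le L_f<\lambda$. We put $\mu=\lambda-L_f$.
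3. The operator $g:\Xi\to H$ is Hilbert–Schmidt.
4. The control set $\mathcal U$ is a separable metric space, and $r:\mathcal U\to\Xi$ is bounded and Borel.

**Hypothesis 2.3.** The function $l:H\times\mathcal U\to\mathbb R$ is Borel and $l(0,\cdot)$ is bounded. It is differentiable in $u$, and $\nabla_ul$ is bounded and Lipschitz in $u$, uniformly in $\gamma$.

We put $l_h(u,\gamma)=l(u,\gamma)+\langle h,u\rangle$. As in [5], we use the weak formulation. An *admissible control system* $\mathbb U$ consists of a filtered probability space, a cylindrical $(\mathcal F_t)$-Wiener process $W$ in $\Xi$, and a progressively measurable $\mathcal U$-valued process $\gamma$. We set
$$X(t)=W(t)+\int_0^tr(\gamma(\sigma))\,d\sigma .$$
On each bounded time interval, $X$ is a Wiener process under an equivalent probability $\mathbb P_0$, by Girsanov's theorem.

## 3. The analytical setting

Let $J=-a'$. The function $\Phi(p)=p\hat a(p)=\int_0^\infty(1-e^{-pt})J(t)\,dt$ is a complete Bernstein function. Hence, for $\nu>0$, there is a completely monotone $s_\nu$ with $\hat s_\nu=1/(\nu+\Phi)$ [20, Theorem 7.3]. We have $\int_0^\infty s_\nu=1/\nu$. For $t\le1$ we also have $ts_\nu(t)\le e\,\hat s_\nu(1/t)\le Ct^\varrho$, so $s_\nu\in L^2(0,\infty)$. Laplace transforms give
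$$
s_\mu=\sum_{n\ge1}L_f^{n-1}s_\lambda^{*n},\qquad b(t):=(a*s_\mu)(t)=1-\mu\int_0^ts_\mu .\tag{3.1}
$$
Thus $b$ decreases from $1$ to $0$. We extend it by $1$ to $t<0$. Since $a\in L^1+L^2$ and $b\le1$,
$$
b\in L^2(0,\infty),\qquad a*b\ \text{ is bounded and tends to $0$ at infinity.}\tag{3.2}
$$

The subordinator with exponent $\Phi$ has densities $p_\tau$, because its Lévy measure is infinite and absolutely continuous. Put $S(t)=\int_0^\infty e^{\tau A}p_\tau(t)\,d\tau$. Then $\hat S=(\Phi-A)^{-1}$ and $|S|\le s_\lambda$ almost everywhere.

The history enters (1.1) as the force $x(t)=\int_0^\infty J(t+\sigma)u_0(-\sigma)\,d\sigma$. The exponentially decaying histories of [5] give $x\in\mathcal X$. A constant history $c\in H$ gives $x=a(\cdot)c$, so we also use the affine spaces $\mathcal X_c=ac+\mathcal X$, with distance $\|x-x'\|$. We interpret (1.1) in the mild form
$$
u=S*(x+\theta+f(u))+\xi,\qquad \xi(t)=\int_0^tS(t-\sigma)g\,dX(\sigma),\tag{3.3}
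$$
and define the state by
$$
\mathbf x(t)(\rho)=x(t+\rho)+\int_0^tJ(\rho+t-\sigma)u(\sigma)\,d\sigma,\qquad\rho>0.\tag{3.4}
$$

**Lemma 3.1.** *For $x\in\mathcal X_c$, equation (3.3) has a unique solution with locally integrable paths. It is adapted to $X$, and $\mathbf x(t)\in\mathcal X_c$ a.s. Moreover:*

1. *If $x=ac$, then $\|u(t)\|_q\le C_q$ for all $t$ and all $q<\infty$.*
2. *The process $u(t+\cdot)$ solves (3.3) with force $\mathbf x(t)$ and input $X(t+\cdot)-X(t)$.*
3. *Solutions with data $(x,\xi)$ and $(x',\xi')$ satisfy*
$$|u-u'|\le s_\mu*|x-x'|+|\xi-\xi'|+L_f\,s_\mu*|\xi-\xi'|,\tag{3.5}$$
$$\|\mathbf x(t)-\mathbf x'(t)\|\le\int_0^\infty b(t-\sigma)|x-x'|(\sigma)\,d\sigma+\big((a+L_fb)*|\xi-\xi'|\big)(t).\tag{3.6}$$
*If $\xi=\xi'$, then*
$$\|\mathbf x(t)-\mathbf x'(t)\|+\mu\int_0^t|u-u'|\le\|x-x'\|.\tag{3.7}$$

*Proof.* Equation (3.3) is, path by path, a contraction in $L^1(0,T;H)$ with constant $L_f/\lambda$. Iterating it and using (3.1) gives (3.5). The same iteration gives item 1, because $s_\lambda*a\le1$ and $\xi(t)$ has bounded moments. Since $\int_0^\infty J(\rho+t)\,d\rho=a(t)$, estimates (3.6) and (3.7) follow from (3.5) and (3.1). For $x=ac$ we have
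$$
\mathbf x(t)-ac=\int_0^tJ(\cdot+t-\sigma)(u(\sigma)-c)\,d\sigma .\tag{3.8}
$$
The $\mathcal X$-norm of this function is $O(\int_0^ta)$ in every $L^q(\Omega)$. Together with (3.7), this proves the invariance of $\mathcal X_c$.

For item 2 we use the identity
$$S(\rho+\tau)=\int_0^\rho\!\int_0^\tau S(\rho-\rho')J(\rho'+\tau')S(\tau-\tau')\,d\tau'd\rho'\quad\text{a.e.}$$
The double Laplace transforms of its two sides are $(\hat S(q)-\hat S(p))/(p-q)$ and $\hat S(p)\hat S(q)(\Phi(p)-\Phi(q))/(p-q)$. They agree by the resolvent identity. By the stochastic Fubini theorem, the contribution of $[0,t]$ to the right side of (3.3) at time $t+\rho$ is therefore the convolution of $S$ with the last term of (3.4). ∎

## 4. The backward stochastic differential equation

Let $\mathbb J_T^\phi(x,\mathbb U)$ be the cost (1.2), and put
$$\mathcal T_T\phi(x)=\inf_{\mathbb U}\mathbb J^\phi_T(x,\mathbb U).$$
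We call $\mathbb U$ *$R$-optimal for $(x,\phi,T)$* if its cost exceeds this infimum by at most $R$. The Hamiltonian
$$\psi(u,z)=\inf_{\gamma\in\mathcal U}\{l_h(u,\gamma)+\langle z,r(\gamma)\rangle\}$$
is Lipschitz on $H\times\Xi$. For Lipschitz $\phi$ we consider, under $\mathbb P_0$ and in the filtration of $X$, the equation
$$
Y(t)=\phi(\mathbf x(T))+\int_t^T\psi(u,Z)\,d\sigma-\int_t^T\langle Z,dX\rangle .\tag{4.1}
$$
It has a unique square-integrable solution, which depends continuously on the terminal value in $L^2$ [9]. To reduce it to the standard form, absorb $\int_0^T\psi(u,0)\,d\sigma$ into the terminal value. Put $K_h=(\sup|\nabla_ul|+|h|)/\mu$.

**Proposition 4.1.** *Let $K\ge K_h$. Then $(\mathcal T_t)$ is an order-preserving semigroup on $\mathrm{Lip}_K(\mathcal X_c)$ that commutes with the addition of constants, and $Y(t)=\mathcal T_{T-t}\phi(\mathbf x(t))$. For every $\mathbb U$, the process*
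$$
N(t)=\int_0^tl_h(u,\gamma)\,d\sigma+\mathcal T_{T-t}\phi(\mathbf x(t))\tag{4.2}
$$
*is a submartingale.*

*Proof.* By (3.7), each function $\mathbb J_T^\phi(\cdot,\mathbb U)$ is $K$-Lipschitz, and so is their infimum. Equation (4.1) gives the fundamental relation
$$
Y(t)+\int_0^tl_h\,d\sigma=Y(0)+\int_0^t\big[l_h+\langle Z,r(\gamma)\rangle-\psi(u,Z)\big]d\sigma+\int_0^t\langle Z,dW\rangle .\tag{4.3}
$$
The bracket is nonnegative. The last term is a martingale, since $d\mathbb P/d\mathbb P_0$ is square integrable.

The infimum defining $\psi$ is over an equi-Lipschitz family on a separable space, so it has a Borel $\varepsilon$-minimizer. Girsanov's theorem realizes the corresponding function of $(u,Z)$ as an admissible control. Hence $Y(0)=\mathcal T_T\phi(x)$.

By Lemma 3.1(2) and uniqueness in (4.1), it follows that $Y(t)=\mathcal T_{T-t}\phi(\mathbf x(t))$. Here one first replaces $\mathbf x(t)$ by a simple random variable, and then passes to the limit by (3.7). The semigroup property follows, and (4.3) gives the last assertion. ∎

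## 5. The ergodic cost and its regular points

Fix $c\in H$ and $K\ge K_h$. Put $D(x)=\|x-ac\|$ and $V_L^\pm=\mathcal T_L(\pm KD)(ac)$.

**Lemma 5.1.** *The limit $\Lambda=\Lambda(\theta,h)=\lim_{L\to\infty}\mathcal T_L0(0)/L$ exists. For $L>0$ and $\phi\in\mathrm{Lip}_K(\mathcal X_c)$,*
$$
V_L^-\le\mathcal T_L\phi(ac)-\phi(ac)\le V_L^+,\qquad V_L^-\le\Lambda L\le V_L^+ .\tag{5.1}
$$

*Proof.* The first pair of inequalities follows from $|\phi-\phi(ac)|\le KD$. Applied to $\phi=\mathcal T_{L'}(\pm KD)$, it shows that $V^+$ is subadditive and $V^-$ is superadditive. Both are locally bounded. By (3.5) and (3.8), both differ from $\mathcal T_L0(0)$ by $O(\int_0^La)=o(L)$. Fekete's lemma gives the conclusion. ∎

**Lemma 5.2.** *Fix $x$, $\mathbb U$ and $T$. For $y\in L^2(0,T;H)$ let $G(y)$ be the expected running cost on $[0,T]$ with force $x+y$. There is a linear functional $G'$ such that*
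$$|G'y|\le K_h\int_0^T|y|,\qquad|G(y)-G(0)-G'y|\le C\int_0^T|y|^2 .$$

*Proof.* Let $u^y$ be the perturbed solution. Let $w$ solve $w=S*(y+\nabla f(u)w)$, and put $G'y=\mathbb E\int_0^T\langle\nabla_ul_h(u,\gamma),w\rangle\,dt$. As in (3.5), both $|w|$ and $|u^y-u|$ are at most $s_\mu*|y|$, and
$$|u^y-u-w|\le C\,s_\mu*|u^y-u|^2 .$$
Young's inequality and Taylor's formula for $l_h$ give the result. ∎

Take $y$ constant. On each ball of $H\times H$, the functions $(\theta,h)\mapsto T^{-1}\mathbb J_T^0(0,\mathbb U)$ are then uniformly Lipschitz, and they become concave after subtracting $C(|\theta|^2+|h|^2)$. Infima and limits preserve these properties. So $\Lambda$ is locally Lipschitz and locally semiconcave.

**Definition 5.3.** Let $\beta\in(1/2,\alpha)$. The pair $(\theta,h)$ is *$\beta$-regular* if there are $m,\bar u\in H$ and $C>0$ such that, for $|k|,|k'|\le1$,
$$
\Lambda(\theta+k,h+k')\ge\Lambda(\theta,h)+\langle m,k\rangle+\langle\bar u,k'\rangle-C(|k|+|k'|)^{1/\beta}.\tag{5.2}
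$$
It is *regular* if it is $\beta$-regular for some such $\beta$.

By semiconcavity, $\Lambda$ is differentiable at a regular pair, with $m=\nabla_\theta\Lambda$ and $\bar u=\nabla_h\Lambda$.

**Proposition 5.4.** *Regular pairs are dense in $H\times H$. If $H=\mathbb R^d$, the other pairs form a set of Hausdorff dimension at most $2d-2+1/\alpha$.*

*Proof.* It is enough to check (5.2) for small $k,k'$. A continuous function on a Hilbert space has a local lower support with quadratic error at each point of a dense set [4, Chapter 1, Theorem 3.1]. Since $1/\beta<2$, this proves the first assertion.

For the second, let $n=2d$ and $\kappa=n-2+1/\beta$. On a given ball, $F(z)=C|z|^2-\Lambda(z)$ is convex, so $\nu=\Delta F$ is a Radon measure. Outside a set of zero $\kappa$-dimensional Hausdorff measure, $\nu(B(z,\rho))=O(\rho^\kappa)$ as $\rho\to0$ [16, Theorem 6.9].

At such a point $z$, subtract from $F$ a supporting affine function, and call the result $\tilde F\ge0$. Its mean over $\partial B(z,\rho)$ is
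$$c_n\int_0^\rho\nu(B(z,t))\,t^{1-n}\,dt=O(\rho^{1/\beta}).$$
Since $\tilde F$ is nonnegative and subharmonic, its supremum over $B(z,\rho/2)$ is also $O(\rho^{1/\beta})$. This gives (5.2). Now let $\beta\uparrow\alpha$. ∎

## 6. Fluctuations of nearly optimal trajectories

In this section $(\theta,h)$ is $\beta$-regular and $K\ge K_h+1/\mu$. We use Lemma 5.1 with $c=\bar u$. We first start the system from the constant history $\bar u$, and denote the corresponding processes by $u^*$ and $\mathbf x^*$. Put
$$I(t,t')=\int_t^{t'}(u^*-\bar u)\,d\sigma,\qquad D_t=\|\mathbf x^*(t)-a\bar u\|.$$
An integration by parts in (3.8) gives, for $n\ge0$,
$$
\int_n^\infty|\mathbf x^*(t)-a\bar u|(\rho)\,d\rho\le\int_0^\infty J(n+\rho)\,\big|I((t-\rho)^+,t)\big|\,d\rho .\tag{6.1}
$$
Since $a$ is locally integrable and $\beta<\alpha$,
$$
\int_0^\infty J(\rho)\min(\rho,\rho^\beta)\,d\rho<\infty .\tag{6.2}
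$$

**Proposition 6.1.** *We have $V_L^+-V_L^-\le C$ for all $L$. If $R\ge1$, $\phi\in\mathrm{Lip}_K(\mathcal X_{\bar u})$ and $\mathbb U$ is $R$-optimal for $(a\bar u,\phi,T)$, then*
$$
\|I(t,t+L)\|_2\le CR^{1-\beta}L^\beta,\qquad\|D_t\|_2\le CR^{1-\beta}\qquad(0\le t\le t+L\le T).\tag{6.3}
$$

*Proof.* Put
$$E_T=\sup_{L\le T}(V_L^+-V_L^-),\qquad Q=R+E_T+4K\sup_{t\le T}\|D_t\|_2 .$$
Both are finite, although so far they may depend on $T$. Write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$, and $I=I(t,t+L)$.

*First step: conditional means.* Let $N$ be the submartingale (4.2). The first pair of inequalities in (5.1), applied to $\mathcal T_{T-t-L}\phi$, gives
$$\mathbb E_t\int_t^{t+L}l_h\,d\sigma\le\mathbb E_t[N(t+L)-N(t)]+V_L^++KD_t+K\mathbb E_tD_{t+L}.$$
Next use the same control for the problem with parameter $h+k'$, where $|k'|\le1$, and with terminal cost $KD$ at time $t+L$. Proposition 4.1 and (5.1) give
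$$\mathbb E_t\int_t^{t+L}l_{h+k'}\,d\sigma\ge L\Lambda(\theta,h+k')-KD_t-K\mathbb E_tD_{t+L}.$$
Subtract, and use (5.2) for $k'$ in a countable dense set. Almost surely, for all $\delta\in(0,1]$,
$$|\mathbb E_tI|\le\Theta/\delta+CL\,\delta^{1/\beta-1},$$
where
$$\Theta=\mathbb E_t[N(t+L)-N(t)]+E_T+2KD_t+2K\mathbb E_tD_{t+L}.$$
We have $\Theta\ge0$, and $\mathbb E\Theta\le Q$ because $\mathbb E[N(T)-N(0)]\le R$.

On $\{\Theta\le L\}$, optimization in $\delta$ gives $|\mathbb E_tI|\le C\Theta^{1-\beta}L^\beta$. Since $2(1-\beta)<1$, we have $\|\Theta^{1-\beta}\|_2\le Q^{1-\beta}$. The complementary event has probability at most $Q/L$. There we apply Hölder's inequality, using $\|I\|_q\le CL$ with $1/q=\beta-1/2$. Together these give
$$
\|\mathbb E_tI\|_2\le CQ^{1-\beta}L^\beta .\tag{6.4}
$$

*Second step: fluctuations.* We use the dyadic argument of [17, 19]. Let $\chi(L)=\sup_t\|I-\mathbb E_tI\|_2$. Split the interval at its midpoint $t'$, and write $I=I_1+I_2$ accordingly. Then
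$$I-\mathbb E_tI=(I_1-\mathbb E_tI_1)+(I_2-\mathbb E_{t'}I_2)+(\mathbb E_{t'}I_2-\mathbb E_tI_2).$$
The first two terms are orthogonal, and (6.4) bounds the third. Hence
$$\chi(L)\le\sqrt2\,\chi(L/2)+CQ^{1-\beta}L^\beta .$$
The supremum of $\chi(L)/L^\beta$ over $L\le T$ is finite, and $2^{1/2-\beta}<1$. With (6.4), this gives $\|I\|_2\le CQ^{1-\beta}L^\beta$.

*Third step: closing the estimate.* We also have $\|I\|_2\le CL$ and $Q\ge1$. So (6.1) and (6.2) give $\|D_t\|_2\le CQ^{1-\beta}$. Therefore $Q\le R+E_T+CQ^{1-\beta}$, and
$$Q\le C(R+E_T).$$
For $L\le T$, apply this to a system that is $1$-optimal for $(a\bar u,-KD,L)$. Using that system as a competitor for $V_L^+$, we find
$$V_L^+-V_L^-\le1+2K\,\mathbb ED_L\le C(1+E_T)^{1-\beta}.$$
Thus $E_T\le C$. It follows that $Q\le CR$, which proves (6.3). ∎

The force $a\bar u$ need not be integrable, so (3.7) does not transfer this result to initial states in $\mathcal X$. For that we use the regularity in $\theta$.

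**Lemma 6.2.** *For $\mathbb U$ as in Proposition 6.1, let $G'$ be given by Lemma 5.2 with $x=a\bar u$. Then*
$$|G'(k1_{[0,t]})-t\langle m,k\rangle|\le CR^{1-\beta}t^\beta|k|,\qquad t\le T,\ k\in H.$$

*Proof.* For $t\le R$ this follows from the first bound of Lemma 5.2. Let $t\ge R$ and $|k|\le1$.

On $[0,t]$, the force $k1_{[0,t]}$ has the effect of replacing $\theta$ by $\theta+k$. By (3.6) and (3.2), it changes $\mathbf x^*(t)$ by at most $|k|\int_0^tb\le C|k|t^\beta$. By (3.7), it changes the running cost after time $t$ by at most $C|k|t^\beta$.

By (5.1) and (6.3), the expected running cost on $[0,t]$ with this force is at least
$$t\Lambda(\theta+k,h)-CR-C|k|t^\beta .$$
Without the force it is at most $R+V_t^++K\mathbb ED_t\le\Lambda t+CR$. Lemma 5.2 and (5.2) now give
$$G'(k1_{[0,t]})-t\langle m,k\rangle\ge-C\big(R+t|k|^{1/\beta}+t^\beta|k|\big).$$
The left side is linear in $k$. Apply the inequality to $\pm k$ with $|k|=(R/t)^\beta$. ∎

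Let $\bar x_t=(a(\cdot)-a(t+\cdot))\bar u\in\mathcal X$.

**Proposition 6.3.** *Let $x\in\mathcal X$ and $\phi\in\mathrm{Lip}_K(\mathcal X)$. Then*
$$
\Big|\mathcal T_T\phi(x)-\phi(\bar x_T)-\Lambda T+\langle m,\bar u\rangle\int_0^Ta\Big|\le C_x .\tag{6.5}
$$
*There is a function $\omega_x(n)\to0$, independent of $T$ and $\phi$, such that every system that is $1$-optimal for $(x,\phi,T)$ satisfies*
$$
\mathbb E\|\mathbf x(t)-\bar x_t\|^2\le C_x,\qquad\mathbb E\int_n^\infty|\mathbf x(t)-\bar x_t|(\rho)\,d\rho\le\omega_x(n)\qquad(0\le n\le t\le T),\tag{6.6}
$$
$$
\Big\|\int_0^T(u-\bar u)\,dt\Big\|_2\le C_x(1+T)^\beta .\tag{6.7}
$$

*Proof.* Run an arbitrary system $\mathbb U$ from both $x$ and $a\bar u$. By (3.4) and (3.5),
$$
\big\|(\mathbf x(t)-\bar x_t)-(\mathbf x^*(t)-a\bar u)\big\|\le\int_0^\infty b(t-\sigma)|x(\sigma)|\,d\sigma+|\bar u|\,(a*b)(t).\tag{6.8}
$$
By (3.2), the right side is bounded and tends to $0$. Define $\tilde\phi(z)=\phi(z-a\bar u+\bar x_T)$ on $\mathcal X_{\bar u}$, and put
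$$R(\mathbb U)=1+\mathbb J_T^{\tilde\phi}(a\bar u,\mathbb U)-\mathcal T_T\tilde\phi(a\bar u).$$
By (6.8), the two terminal costs differ by at most $C_x$.

To compare the running costs, let $y(t)=-a(t\vee1)\bar u$. Then $y\in L^2(0,\infty;H)$ and $a\bar u+y\in\mathcal X$. By (3.7) and Lemma 5.2, the expected running cost from $x$ is within $C_x$ of $G(0)+G'y$. On $[0,T]$,
$$y=-\int_1^\infty J(\rho)\,\bar u\,1_{[0,\rho\wedge T]}\,d\rho .$$
Lemma 6.2 and (6.2) therefore give, for every $\mathbb U$,
$$
\Big|\mathbb J_T^\phi(x,\mathbb U)-\mathbb J_T^{\tilde\phi}(a\bar u,\mathbb U)+\langle m,\bar u\rangle\int_0^Ta\Big|\le C_x+CR(\mathbb U)^{1-\beta}.\tag{6.9}
$$

Now let $\mathbb U$ be $1$-optimal for $(x,\phi,T)$. Compare (6.9) for $\mathbb U$ with (6.9) for a system whose value of $R$ is at most $2$. This gives $R(\mathbb U)\le C_x+CR(\mathbb U)^{1-\beta}$, so $R(\mathbb U)\le C_x$.

By (5.1) and Proposition 6.1, $\mathcal T_T\tilde\phi(a\bar u)=\phi(\bar x_T)+\Lambda T+O(1)$. So (6.9) implies (6.5). The bounds (6.6) follow from (6.8), (6.1), (6.3) and dominated convergence. Finally, $\int_0^T|u-u^*|\le\|x\|/\mu+|\bar u|\int_0^Tb$, so (6.3) and (3.2) give (6.7). ∎

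## 7. The Hamilton–Jacobi–Bellman equation

We understand (1.3) in its integrated form.

**Definition 7.1.** A solution of the ergodic HJB equation is a Lipschitz function $v:\mathcal X\to\mathbb R$ such that, for some constant $c$, $\mathcal T_tv=v+ct$ for all $t\ge0$.

By Lemma 5.1 and its proof, necessarily $c=\Lambda$. We first show that the terminal cost is forgotten.

**Proposition 7.2.** *Let $(\theta,h)$ be regular, $K>0$ and $x,x'\in\mathcal X$. Uniformly over $\phi_1,\phi_2\in\mathrm{Lip}_K(\mathcal X)$,*
$$(\mathcal T_T\phi_1-\mathcal T_T\phi_2)(x)-(\mathcal T_T\phi_1-\mathcal T_T\phi_2)(x')\longrightarrow0\qquad(T\to\infty).$$

*Proof.* We may assume $K\ge K_h+1/\mu$. Fix $\eta\in(0,1)$. Take a system that is $\eta$-optimal for $(x,\phi_2,T)$ and one that is $\eta$-optimal for $(x',\phi_1,T)$. Realize them independently on the product space, and put $\Delta(t)=\mathbf x(t)-\mathbf x'(t)$.

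The function $w_t=\mathcal T_{T-t}\phi_1-\mathcal T_{T-t}\phi_2$ is $2K$-Lipschitz. Let $\tau\le T$ be a stopping time with finitely many values. Optional sampling in (4.2), for both terminal costs, gives
$$w_0(x)\le\mathbb E\,w_\tau(\mathbf x(\tau))+\eta,\qquad w_0(x')\ge\mathbb E\,w_\tau(\mathbf x'(\tau))-\eta .$$
Therefore
$$
w_0(x)-w_0(x')\le2K\,\mathbb E\|\Delta(\tau)\|+2\eta .\tag{7.1}
$$

We now choose $\tau$. For $\ell>0$ and $j\ge1$, put
$$\Gamma_j=\int_0^\infty b(\ell-\sigma)\,|\Delta(j\ell)|(\sigma)\,d\sigma .$$
By (6.6), $\mathbb E\Gamma_j\le Cb(\ell/2)+\omega_x(\ell/2)+\omega_{x'}(\ell/2)$. Fix $\ell$, independently of $T$, so that this is at most $\eta^2$.

Let $\xi_j,\xi_j'$ be the stochastic convolutions in (3.3) for the two inputs restarted at time $j\ell$. Put
$$B_j=\big\{\big((a+L_fb)*|\xi_j-\xi_j'|\big)(\ell)\le\eta\big\}.$$
If the inputs are independent Wiener processes, $B_j$ is the event that a centred Gaussian element of a separable Banach space lies in a ball around $0$. It therefore has positive probability. Since $r$ is bounded, Girsanov's theorem and the Cauchy–Schwarz inequality give
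$$\mathbb P(B_j\mid\mathcal F_{j\ell})\ge p,$$
where $p\in(0,1)$ does not depend on $j$ or on the controls. On $\{\Gamma_j\le\eta\}\cap B_j$, Lemma 3.1(2) and (3.6) give $\|\Delta((j+1)\ell)\|\le2\eta$.

Choose $n$ with $(1-p)^{n/2}\le\eta$, and let $T\ge(n+1)\ell$. Put $\tau=(j+1)\ell$ for the first $j\le n$ at which $\{\Gamma_j\le\eta\}\cap B_j$ occurs. On the event $F$ that there is no such $j$, put $\tau=(n+1)\ell$. With $i_j=1_{\{\Gamma_j\le\eta\}}$, successive conditioning gives
$$\mathbb E\prod_{j=1}^n(1-i_j1_{B_j})(1-p)^{-i_j}\le1 .$$
Since $\mathbb P(i_j=0)\le\eta$, it follows that
$$\mathbb P(F)\le(1-p)^{n/2}+\mathbb P\Big(\sum_ji_j<n/2\Big)\le3\eta .$$
By the second-moment bound in (6.6), $\mathbb E\|\Delta(\tau)\|\le2\eta+C\sqrt\eta$. Insert this in (7.1), and then exchange $x$ and $x'$. ∎

**Theorem 7.3.** *Assume Hypotheses 2.1–2.3. The following assertions hold at every regular pair $(\theta,h)$. In particular they hold on a dense subset of $H\times H$ and, if $H=\mathbb R^d$, outside a set of Hausdorff dimension at most $2d-2+1/\alpha$.*

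1. *The ergodic HJB equation has exactly one solution $v$ with $v(0)=0$.*
2. *For every $x\in\mathcal X$ and $K>0$, $\ \mathcal T_T\phi(x)-\mathcal T_T\phi(0)\to v(x)$ uniformly over $\phi\in\mathrm{Lip}_K(\mathcal X)$.*
3. *For every $x\in\mathcal X$, the optimal cost $\mathcal T_T0(x)$ has the expansion (1.4).*
4. *If the pair is $\beta$-regular, $x\in\mathcal X$ and $\phi$ is Lipschitz, then along systems that are $1$-optimal for $(x,\phi,T)$,*
$$\Big\|\frac1T\int_0^Tu\,dt-\nabla_h\Lambda\Big\|_2=O(T^{\beta-1}).$$

*Proof.* Take $K\ge K_h$ and put $v_T=\mathcal T_T\phi-\mathcal T_T\phi(0)$. Apply Proposition 7.2 to $\phi$ and $\mathcal T_t\phi$, which belongs to $\mathrm{Lip}_K$ for every $t$. It shows that $v_T(x)$ is Cauchy. By the same proposition, the limit $v$ does not depend on $\phi$, and the convergence is uniform in $\phi$. This proves item 2.

By dominated convergence and the stability of (4.1), $\mathcal T_tv_T\to\mathcal T_tv$ pointwise. Since $\mathcal T_tv_T-\mathcal T_tv_T(0)=v_{T+t}$, we obtain $\mathcal T_tv=v+c(t)$. The function $c$ is additive and $c(t)/t\to\Lambda$, so $c(t)=\Lambda t$. If $v'$ is another solution, item 2 with $\phi=v'$ gives $v'-v'(0)=v$.

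Items 3 and 4 are (6.5) and (6.7). The size of the set of regular pairs is given by Proposition 5.4. ∎

## 8. Synthesis of the optimal control

Let $(\theta,h)$ be regular and let $v$ be the solution just constructed. By Proposition 4.1, for each $x\in\mathcal X$ there is a process $Z$, independent of the horizon, such that
$$
v(\mathbf x(t))=v(\mathbf x(T))+\int_t^T\big(\psi(u,Z)-\Lambda\big)\,d\sigma-\int_t^T\langle Z,dX\rangle .\tag{8.1}
$$
For a Lipschitz terminal cost $\phi$, let $Z^T$ be the second component of the solution of (4.1). It is the gain in the finite-horizon feedback law of [5].

**Theorem 8.1.** *There is a Borel map $\zeta:\mathcal X\to\Xi$ such that, for all $x\in\mathcal X$, all Lipschitz $\phi$ and all $t>0$,*
$$\mathbb E_0\int_0^t|Z^T(\sigma)-\zeta(\mathbf x(\sigma))|^2\,d\sigma\longrightarrow0\qquad(T\to\infty).$$
*Suppose that the infimum defining $\psi$ is attained at a Borel map $\hat\gamma(u,z)$. Then the closed-loop equation for the stationary feedback*
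$$\gamma(t)=\hat\gamma\big(u(t),\zeta(\mathbf x(t))\big)$$
*has a weak solution on every interval $[0,T]$, unique in law. Its average running cost is $\Lambda+O(T^{-\alpha})$, so the feedback is optimal in the long run.*

*Proof.* The terminal values $v_{T-t}(\mathbf x(t))$ converge to $v(\mathbf x(t))$ in $L^2(\mathbb P_0)$. Hence $Z^T\to Z$ in $L^2(\Omega\times(0,t))$.

For the process started at $x$, define $\zeta_n(x)=n\,\mathbb E_0[v(\mathbf x(1/n))X(1/n)]$ coordinatewise. By Bessel's inequality and (3.7), $\zeta_n$ is a continuous map into $\Xi$. Put $\zeta=\lim\zeta_n$ where the limit exists, and $\zeta=0$ elsewhere. By (8.1) and Lemma 3.1(2),
$$\Big|\zeta_n(\mathbf x(t))-\mathbb E_0\Big[n\!\int_t^{t+1/n}\!Z\,d\sigma\,\Big|\,\mathcal F_t\Big]\Big|^2\le\frac1n\,\mathbb E_0\Big[\Big(n\!\int_t^{t+1/n}\!|\psi(u,Z)-\Lambda|\,d\sigma\Big)^2\Big|\,\mathcal F_t\Big].$$
Locally in time, $|\psi(u,Z)|$ is bounded by a deterministic integrable function plus a square-integrable process. By the Hardy–Littlewood maximal theorem, the right side tends to $0$ almost everywhere. The same theorem and Lebesgue differentiation show that the conditional expectation on the left tends to $Z(t)$. Thus $Z=\zeta(\mathbf x)$ almost everywhere.

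The closed-loop drift is a bounded adapted functional of $X$. Girsanov's theorem therefore gives existence and uniqueness in law. For this control the bracket in (4.3) vanishes, so the expected running cost is $\Lambda T+v(x)-\mathbb Ev(\mathbf x(T))$. By (3.7) and (3.8), $\mathbb E\|\mathbf x(T)\|=O(T^{1-\alpha})$. ∎

## 9. An example with exceptional parameters

Take $H=\Xi=\mathbb R$, $A=-1$, $f=0$, $g=1$, $r(\gamma)=\gamma$, and
$$a(t)=\frac{t^{-\alpha}}{\Gamma(1-\alpha)},\qquad\mathcal U=[-M-1,M+1],\qquad l(u,\gamma)=\frac{\gamma^2}2-M\sqrt{1+u^2}.$$

**Proposition 9.1.** *Let $1/2<\alpha<1$ and let $M$ be large. For $\theta=h\in[-1,1]$, the ergodic HJB equation has two solutions whose difference is not constant.*

We use two classical results.

- *Griffiths' inequalities* (see [21]). Suppose that the single-site measures are even, and that the pair couplings and fields are nonnegative. Then all moments are nonnegative, and they increase with the couplings and the fields.
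- *Dyson's theorem* [7]. The Ising model on $\mathbb Z$ with couplings $\kappa|i-j|^{-1-\alpha}$ has positive spontaneous magnetization when $\kappa$ is large.

*Proof.* Assume first that $\theta=h=0$.

*First step: a linear representation.* For $\phi\in\mathrm{Lip}_M$ put $F=\phi(\mathbf x(T))-M\int_0^T\sqrt{1+u^2}\,dt$. A shift of $X$ by $\int_0^\cdot k$ acts as an extra force $k1_{[0,T]}$. By (3.7), the Malliavin derivative of $F$ is therefore bounded by $M$. By the Clark–Ocone formula, so is the stochastic integrand of $-\log\mathbb E_0[e^{-F}\mid\mathcal F_t]$. For $|z|\le M$ we have $\psi(u,z)=-M\sqrt{1+u^2}-z^2/2$. Uniqueness in (4.1) then gives
$$
e^{-\mathcal T_T\phi(x)}=\mathbb E_0\,e^{-F}.\tag{9.1}
$$
Now choose $\phi(x)=-M\int_1^\infty x$ and start from $x=0$, so that $\phi(\mathbf x(T))=-M\int_0^Ta(T+1-t)u(t)\,dt$. We shall find $c_*>0$ such that
$$
\mathbb E_0\Big[e^{-F}\Big(\int_0^1u\,dt-c_*\Big)\Big]\ge0\qquad\text{for all }T\ge1 .\tag{9.2}
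$$

*Second step: a ferromagnetic approximation.* We use backward Euler convolution quadrature [14], with a dyadic mesh $\delta$. Put $\pi_i(t)=e^{-t/\delta}(t/\delta)^i/i!$ and
$$w_i=\int s_1\pi_i\quad(i\ge0),\qquad d_i=\int J\pi_i\quad(i\ge1),\qquad d_0=1+\sum_{i\ge1}d_i .$$
Generating functions show that $(w_i)$ is the convolution inverse of $(d_0,-d_1,-d_2,\dots)$. For $i\le N=\lceil T/\delta\rceil$, let
$$u_i=\delta^{-1}\sum_{j=1}^iw_{i-j}\big(X(j\delta)-X((j-1)\delta)\big).$$

The function $\pi_i/\delta$ is a gamma density with mean $(i+1)\delta$. By Jensen's inequality, the step kernel $s^\delta(t)=w_{\lfloor t/\delta\rfloor}/\delta$ satisfies $s^\delta\ge s_1(\cdot+\delta)$ and $\int(s^\delta)^2\le\int s_1^2$. Hence $s^\delta\to s_1$ in $L^2$, and the step process $(u_i)$ converges to $u$ in $L^2(\Omega\times(0,T))$. Gaussian exponential moments give uniform integrability. It therefore suffices to prove the discrete version of (9.2), uniformly for small $\delta$.

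Write $|u|_\delta^2=\delta\sum u_i^2$. The vector $(u_i)$ has density proportional to $\exp(-|\mathsf Du|_\delta^2/2)$, where $\mathsf D$ is convolution by $(d_0,-d_1,\dots)$. The sequence $(d_i)_{i\ge1}$ decreases, and $d_i\ge\delta J((i+1)\delta)$. The coupling between sites $j-k$ and $j$ is therefore
$$
\delta\Big(d_0d_k-\sum_{i=1}^{N-j}d_id_{i+k}\Big)\ge\delta d_k\ge\delta^2J((k+1)\delta).\tag{9.3}
$$

*Third step: one block.* Fix a unit time block, and set all variables outside it equal to zero. Let $\nu_0$ be the resulting Gaussian law. Let $\nu$ be its tilt by $\exp(M\delta\sum\sqrt{1+u_i^2})$, and let $y=\delta\sum u_i$ be the block average. We claim that, for large $M$ and small $\delta$,
$$
\nu(y^2)\ge2B^2,\qquad B=c_0M,\tag{9.4}
$$
with $c_0\in(0,1]$ independent of the block, $\delta$, $T$ and $M$.

Let $\varphi$ be the tent function with slopes $\pm1$ on the block. Then
$$|\mathsf D\varphi|_\delta\le1+2\sum_{i\ge1}d_i\min(i\delta,1)\le1+2\int_0^1a .$$
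Since $\varphi$ has average $1/4$, the Cauchy–Schwarz inequality gives $\nu_0(y^2)\ge v_0$ for a constant $v_0>0$. Put $\omega^2=1+\nu(|u|_\delta^2)$. The normalizing constant of the tilt is at least $\nu_0(e^{My})$. The relative entropy $\mathcal H$ of $\nu$ with respect to $\nu_0$ thus satisfies
$$0\le\mathcal H\le M\omega-M^2v_0/2 .$$
Consequently $\omega\ge Mv_0/2$ and $\mathcal H\le2\omega^2/v_0$.

Divide the block into $P$ equal parts, with $P$ a power of two. Let $\Pi u$ be $u$ minus its average on each part. The covariance of $\nu_0$ is dominated by that of $(u_i)_{i\delta\le1}$ under $\mathbb P_0$, as one sees by dropping the rows of $\mathsf D$ outside the block. Given $\varepsilon>0$, the second step therefore lets us fix $P$ so that $\nu_0(|\Pi u|_\delta^2)\le\varepsilon$ for all small $\delta$. Then $\nu_0(e^{|\Pi u|_\delta^2/(4\varepsilon)})\le\sqrt2$. For $\varepsilon$ small in terms of $v_0$, the entropy inequality gives
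$$\nu(|\Pi u|_\delta^2)\le4\varepsilon(\mathcal H+1)\le\omega^2/2 .$$
The $P$ partial averages are nonnegatively correlated, by Griffiths' inequalities. Hence $\nu(y^2)\ge(\omega^2/2-1)/P$, which proves (9.4).

*Fourth step: comparison with the Dyson chain.* Let $n=\lfloor T\rfloor$. By (9.3) and Griffiths' inequalities, we may lower the fields, and the couplings between distinct blocks, until the interaction is
$$\mathcal I(y)=\sum_{i<j\le n}J(j-i+3)\,y_iy_j+M\sum_{i\le n}a(n+3-i)\,y_i .$$
The block laws are those of the third step.

By Wells' argument [3, Appendix], replacing each $y_i$ by an Ising spin $z_i=\pm B$ lowers the mean of $y_1$. Indeed, expand $(y_1-z_1)e^{\mathcal I(y)+\mathcal I(z)}$ in the variables $y_i\pm z_i$. All coefficients are nonnegative, so it suffices that each $(y+z)^p(y-z)^q$ have nonnegative mean under the product law. By symmetry, only odd $p\ge q$ need attention. The mean is then $\nu\big((y^2-B^2)^q\,k(|y|)\big)$, with $k$ nonnegative and nondecreasing. This is at least $k(B)\,\nu((y^2-B^2)^q)$. The last quantity is nonnegative, because (9.4) and Jensen's inequality give
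$$\nu\big((y^2-B^2)_+^q\big)\ge B^{2q}\ge\nu\big((y^2-B^2)_-^q\big).$$

Since $B\le M$, the resulting Ising model dominates the half-line model with couplings $B^2J(|i-j|+3)$ and plus spins beyond $n$. Relabel the sites $1,2,3,\dots$ as $0,1,-1,\dots$. In the new labels the couplings are at least $B^2J(5|i-j|)$, and the first block is at the origin. For large $M$, Dyson's theorem gives (9.2).

*Fifth step: two solutions.* By (9.1), the functions $E_T=e^{\Lambda T-\mathcal T_T\phi}$ satisfy $\mathcal Q_tE_T=E_{T+t}$, where $\mathcal Q_t$ is the linear operator
$$\mathcal Q_tE(x)=e^{\Lambda t}\,\mathbb E_0\Big[e^{M\int_0^t\sqrt{1+u^2}}\,E(\mathbf x(t))\Big].$$
Also $\log E_T(0)=o(T)$. We average with slowly varying weights, in the manner of Patterson [18]:
$$G_n=c_n\int_0^\infty e^{-|T-T_n|/n}E_T\,dT,\qquad G_n(0)=1 .$$
Choose $T_n$ so large that the range $T\le n$ contributes at most $1/n$ to $G_n(0)$.

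The functions $\log E_T$ and $\log G_n$ are $M$-Lipschitz. Since $\mathcal X$ is separable, a subsequence of $G_n$ converges pointwise to a function $e^{-v}$ with $v\in\mathrm{Lip}_M$ and $v(0)=0$. A shift by $t$ changes the weights by a factor between $e^{-t/n}$ and $e^{t/n}$, so $\mathcal Q_tG_n-G_n\to0$ pointwise. By dominated convergence and (9.1), $v$ solves the ergodic HJB equation.

Condition (9.2) at time $1$. It becomes an inequality that is linear in $E_{T-1}$, so it passes to $G_n$ and then to $e^{-v}$:
$$\mathbb E_0\Big[e^{M\int_0^1\sqrt{1+u^2}\,-\,v(\mathbf x(1))}\int_0^1u\,dt\Big]>0 .$$
Thus $v$ is not even. By symmetry, $v(-x)$ is a different solution that also vanishes at $0$.

Finally, let $\theta=h\in[-1,1]$ and use $\gamma+\theta$ as the control. Its range contains $[-M,M]$, which is all that (9.1) required. Integrating the state equation gives
$$\mathbb E\Big[\int_0^tu\,d\sigma+\int_0^\infty\mathbf x(t)(\rho)\,d\rho\Big]=\int_0^\infty x+\mathbb E\int_0^t(\gamma+\theta)\,d\sigma .$$
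Hence the two functions $v(\pm x)+\theta\int_0^\infty x$ solve the equation at $(\theta,\theta)$, with constant $\Lambda(0,0)+\theta^2/2$. ∎

For $d=1$, the exceptional set thus has dimension at most $1/\alpha$ in general, and at least $1$ in this example.
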